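\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Local Double Robustness Is Necessary and Sufficient for Covariate Shift Adaptation}
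\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that outcomes are recorded in the train data but not in the test data, and that the two covariate distributions differ. Doubly robust (DR) covariate shift adaptation recovers the test-risk minimizer of a misspecified model if either the regression function or the density ratio is estimated consistently. We determine what is actually necessary. For arbitrary bounded classes of regression functions and density ratios, we prove that uniformly consistent adaptation is possible if and only if the mutual fat-shattering dimension of the two classes is finite. This can hold when neither function is learnable. It is equivalent to the existence of two estimators whose errors have a vanishing pointwise product. Hence, whenever any method succeeds, so does the DR method with suitable nuisance estimators. We then construct a sequential DR estimator whose bias is of second order in the mutual dimension. For mutual dimension $d$ its error is $n^{-1/2}+d/n$ up to logarithms, and this is the minimax rate of every pair of finite-valued classes. For real-valued classes we obtain a two-scale rate and show that, up to logarithms, no better guarantee can be expressed through the mutual dimension.
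\end{abstract}

\section{Introduction}

Suppose that we observe labeled train data and unlabeled test data, and that the two share the conditional law of the outcome but not the law of the covariates. We want the member of a given regression model that predicts best on the test distribution. If the model is misspecified, this member depends on the test distribution, and the train data must be reweighted or otherwise corrected \citep{Shimodaira2000}.

Two functions can supply the correction: the regression function $f_0$ and the density ratio $r_0$. \citet{Kato2023} combine estimators of both into a doubly robust (DR) risk. Their estimator is consistent if one of the two estimators is consistent, and its bias is bounded by the product $\|\widehat f-f_0\|_2\|\widehat r-r_0\|_2$. Their aim is a method that survives the failure of density-ratio estimation, and they also ask what can be done when no accurate estimator of $f_0$ is available either.

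This raises a basic question. How much failure can covariate shift adaptation survive? With no restriction on $f_0$ or $r_0$ the task is impossible \citep{RobinsRitov1997,BenDavidUrner2012}. With one learnable function it is possible. We ask where the boundary lies, and whether double robustness reaches it.

We answer both questions for an arbitrary class $\cF$ of regression functions and an arbitrary class $\cW$ of unnormalized density ratios. The answer is stated through the \emph{mutual} fat-shattering dimension $D(\gamma,\eta)$ of \citet{HuPeale2023}. This is the size of the largest set that $\cF$ shatters at scale $\gamma$ and $\cW$ shatters at scale $\eta$. We prove three results.

First, adaptation is possible if and only if $D$ is finite at all scales. This holds if and only if there are estimators with $\|(\widehat f-f_0)(\widehat r-r_0)\|_1\to0$ (Theorem~\ref{thm:char}). We call this property \emph{local double robustness}: at most points one of the two estimators is accurate, but which one may vary with the point and need not be known. Thus no method is consistent on a pair of classes on which the DR method cannot be made consistent. In contrast, the usual product of norms need not vanish.

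Second, we construct a DR estimator whose error is at most of order $n^{-1/2}+\Delta(n)\log^2n$ (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:Delta}
\Delta(n):=\sup_{\gamma,\eta\in(0,1]}\ \gamma\eta\,\min\left\{1,\frac{D(\gamma,\eta)}{n(\gamma\vee\eta)^2}\right\}.
\end{equation}
If $D\le d$, then $\Delta(n)\le d/n$. We therefore obtain $\sqrt n$-consistency for $d$ almost as large as $\sqrt n$, even if each class has infinite dimension.

Third, we give lower bounds. For every pair of classes, \eqref{eq:Delta} without the factor $(\gamma\vee\eta)^2$ is a lower bound up to logarithms and the parametric term (Theorem~\ref{thm:lower}). This determines the minimax rate when both classes are finite-valued, and the minimax exponent when one of them is finite-valued or unrestricted. Moreover, for every prescribed bound on $D$, some pair obeying it has minimax error at least of order $n^{-1/2}+\Delta(n)$ (Theorem~\ref{thm:sharp}).

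The main difficulty is that neither class need have a small cover, so the usual chaining arguments do not apply. We show that the \emph{pair} has a small cover by sets that constrain only one of the two functions at each point. We then chain such covers along the hyperbola $\gamma\eta=\text{const}$.

\paragraph{Organization.}
Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:product} reviews the DR method and shows what the product of norms misses. Section~\ref{sec:main} states our results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:examples} gives examples. The theorems are proved in the appendices.

\section{Basic Setup}\label{sec:setup}

\subsection{Observations}
Covariates take values in a standard Borel space $\cX$, and outcomes in $[0,1]$. We observe i.i.d.\ train data $\{(X_i,Y_i)\}_{i=1}^n$ with $X_i\sim P$, and independent i.i.d.\ test covariates $\{\widetilde X_j\}_{j=1}^m$ with law $Q$. We let $m=\lceil\rho n\rceil$ for a fixed $\rho>0$. Estimators may be randomized.

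\subsection{Covariate Shift}
The conditional law of the outcome is the same in both populations. We write $f_0(x)=\E[Y\mid X=x]$ and $r_0=dQ/dP$. Fix $B\ge2$. Let $\cF$ be a nonempty class of measurable functions $\cX\to[0,1]$, and let $\cW$ be a nonempty class of measurable functions $\cX\to[1,B]$.

\begin{assumption}\label{asm:model}
We have $f_0\in\cF$, and $r_0=w/\E_P[w(X)]$ for some $w\in\cW$.
\end{assumption}

Let $\cP$ be the set of all data-generating processes that satisfy Assumption~\ref{asm:model}. In particular, $P$ is arbitrary. Since $\cW$ describes the density ratio up to normalization, each of its members is compatible with each $P$.

For measurability we assume that, for each class and each product of $N$ intervals, the set of $(x_1,\dots,x_N)$ at which some member of the class takes values in that product is measurable. This is automatic for countable classes. The positive constants $c,C$ depend only on $B$ and $\rho$ and may change from line to line. We write $L=\log(en)$.

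\subsection{Regression Models}
A regression model is a class $\cG$ of predictors, which need not contain $f_0$. The test risk and the excess risk are
\[
\mathcal R(g)=\E_Q\big[(\widetilde Y-g(\widetilde X))^2\big],\qquad \mathcal E(g)=\mathcal R(g)-\inf_{g'\in\cG}\mathcal R(g').
\]
We call $\cG$ \emph{regular} if its members take values in $[0,1]$ and its worst-case Rademacher complexity vanishes:
\[
\sup_{x_1,\dots,x_n}\E\sup_{g\in\cG}\Big|\frac1n\sum_{i=1}^n\sigma_ig(x_i)\Big|\to0,
\]
where the $\sigma_i$ are independent fair signs. Suprema and approximate minimizers over $\cG$ are assumed measurable. Logistic and truncated linear models are regular.

The simplest regular model consists of the constants. Its risk minimizer is the test mean $\theta_0=\E_Q[f_0]$, and the excess risk of a constant $\theta$ is $(\theta-\theta_0)^2$. We state lower bounds for this model, through the minimax error
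\[
\Mn=\inf_{\widehat\theta}\sup_{\cP}\E|\widehat\theta-\theta_0|.
\]
We state upper bounds for the general moments $\theta(z)=\E_Q[zf_0]$, where $z:\cX\to[-1,1]$.

\subsection{Mutual Dimension}
A class \emph{$\gamma$-shatters} a finite set $U\subset\cX$ with thresholds $\tau\in\mathbb R^U$ if, for every $\sigma\in\{0,1\}^U$, it has a member $f$ with $f(x)\le\tau(x)$ where $\sigma(x)=0$ and $f(x)\ge\tau(x)+\gamma$ where $\sigma(x)=1$. For $\gamma,\eta\in(0,1]$, the mutual dimension is
\[
D(\gamma,\eta)=\sup\big\{|U|:\ \cF\text{ $\gamma$-shatters $U$ and }\cW\text{ $\eta$-shatters }U\big\}.
\]
It is nonincreasing in each argument. It is at most the smaller of the two individual dimensions, and it can be finite when both are infinite.

\section{DR Covariate Shift Adaptation and the Product of Errors}\label{sec:product}

The estimator of \citet{Kato2023} fits $\widehat f$ and $\widehat r$ on one half of each sample. On the other half, with empirical means $\widehat\E_P$ and $\widehat\E_Q$, it forms
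\begin{equation}\label{eq:drrisk}
\widehat{\mathcal R}(g)=\widehat\E_P\big[\widehat r\,\{(Y-g)^2-(\widehat f-g)^2\}\big]+\widehat\E_Q\big[(\widehat f-g)^2\big].
\end{equation}
The halves are then exchanged, and $\widehat g^{\mathrm{DR}}$ minimizes the sum of the two risks over $\cG$, say to within $1/n$. Given $\widehat f$ and $\widehat r$, the mean of \eqref{eq:drrisk} is
\begin{equation}\label{eq:drbias}
\mathcal R(g)+2\,\E_P\big[g\,(f_0-\widehat f)(r_0-\widehat r)\big]+\text{a term free of }g.
\end{equation}
The standard analysis bounds the middle term by the product of two $L^2(P)$ norms. The next example shows that this step can lose everything.

\begin{example}\label{ex:lines}
Let $\cX=[0,1]^2$. Let $\cF$ consist of the functions that equal $1/2$ outside one horizontal line, and $\cW$ of the functions that equal $1$ outside one vertical line. The lines are unknown, and the values on them are arbitrary. A set shattered by $\cF$ lies on one horizontal line, because some pattern forces all values away from $1/2$. Likewise, a set shattered by $\cW$ lies on one vertical line. Hence $D\le1$, and Theorem~\ref{thm:upper} below gives the rate $n^{-1/2}$.

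Now let $P$ be uniform on $M$ points of a horizontal line and $M$ points of a vertical line, avoiding their intersection. Draw $f_0\in\{0,1\}$ on the former and $w\in\{1,2\}$ on the latter by fair coins. The data carry $O(n)$ bits about these coins. By Fano's inequality, if $M/n$ is large, then with high probability both $L^2(P)$ errors exceed a positive constant, whatever the estimators. Nor can $\cX$ be divided in advance into a part where $\cF$ is learnable and a part where $\cW$ is. In any finite grid, the first part contains half of a row or the second contains half of a column.
\end{example}

\section{Locally DR Covariate Shift Adaptation}\label{sec:main}

Our first theorem characterizes the pairs of classes that allow adaptation. Its proof, in Appendix~\ref{app:char}, rests on the quantitative results that follow.

\begin{theorem}\label{thm:char}
For any classes $\cF$ and $\cW$, the following are equivalent.
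\begin{enumerate}
\item[(i)] $D(\gamma,\eta)<\infty$ for all $\gamma,\eta\in(0,1]$.
\item[(ii)] There are estimators $\widehat f,\widehat r$ with $\sup_{\cP}\E\big\|(\widehat f-f_0)(\widehat r-r_0)\big\|_{L^1(P)}\to0$.
\item[(iii)] There are estimators $\widehat f,\widehat r$ such that, for every regular model $\cG$, the DR estimator satisfies $\sup_{\cP}\E\,\mathcal E(\widehat g^{\mathrm{DR}})\to0$.
\item[(iv)] Some estimator of the test mean is uniformly consistent, that is, $\Mn\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
It matters that $f_0$ and $w$ vary independently in Assumption~\ref{asm:model}. If they are tied by $w=1+f_0$ with $f_0$ binary, then $\theta_0=2\E_PY/(1+\E_PY)$ is estimable although (ii) can fail.
\end{remark}

\subsection{The Sequential DR Estimator}\label{sec:estimator}

Fix a finite set $\cZ$ of measurable functions $z:\cX\to[-1,1]$. We estimate the moments $\theta(z)$ in four steps.

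\paragraph{Step 1: pooling.}
Let $N=\min\{n,m\}$, and draw independent fair coins $A_1,\dots,A_N\in\{0,1\}$. Put $V_i=X_i$ if $A_i=0$ and $V_i=\widetilde X_i$ if $A_i=1$. We use the outcome $Y_i$ only if $A_i=0$.

\paragraph{Step 2: covering by strips.}
Let $\cK=[0,1]\times[0,B]$ and $C_0=B+4$. A \emph{$(\gamma,\eta)$-strip} is a subset of $\cK$ of the form $I\times[0,B]$ with $|I|\le C_0\gamma$, or of the form $[0,1]\times J$ with $|J|\le C_0\eta$. Here $I$ and $J$ are closed intervals. A strip constrains one of the two functions and says nothing about the other. The following lemma is proved in Appendix~\ref{app:strip}.

\begin{lemma}\label{lem:strip}
Let $\gamma,\eta\in[1/N,1]$ with $D(\gamma,\eta)<\infty$. For any $V_1,\dots,V_N$ there is a family $\cS(\gamma,\eta)$ of sequences $(S_1,\dots,S_N)$ of $(\gamma,\eta)$-strips with
\[
\log|\cS(\gamma,\eta)|\le C\{1+D(\gamma,\eta)\}L^2
\]
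and the following property. For all $f\in\cF$, $w\in\cW$ and $\bar w\in[1,B]$, some sequence in the family satisfies $(f(V_i),w(V_i)/\bar w)\in S_i$ for every $i$.
\end{lemma}

\paragraph{Step 3: tests.}
Let $K\ge0$ be the largest integer such that $\delta:=4^{-K}>\max\{\Delta(N),1/N\}$. If there is none, our error bound is trivial, and we use constant forecasts in Step~4. For $0\le k\le K$ put
\[
s_k=2^{k-K},\qquad t_k=2^{-k-K}.
\]
Since $s_kt_k=\delta>\Delta(N)$, both $D(s_k,t_k)$ and $D(t_k,s_k)$ are smaller than $Ns_k^2$.

A \emph{chain of level $k$} is a choice of one sequence from each of $\cS(s_l,t_l)$ and $\cS(t_l,s_l)$, $0\le l\le k$, such that the chosen strips have a common point at every index $i$. Let $I^l_i\times J^l_i$ be the intersection of the strips chosen at index $i$ up to level $l$. These boxes decrease in $l$, and
\begin{equation}\label{eq:boxes}
\big(|I^l_i|\le C_0t_l\ \text{ or }\ |J^l_i|\le C_0s_l\big)\quad\text{and}\quad\big(|I^l_i|\le C_0s_l\ \text{ or }\ |J^l_i|\le C_0t_l\big).
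\end{equation}
Let $E_0=\{i:|I^0_i|\le C_0t_0\}$, and let $E_0'$ be its complement. Since $s_0=t_0$, we have $|J^0_i|\le C_0t_0$ on $E_0'$. For $l\ge1$ put
\[
E_l=\{i\in E_{l-1}:|I^l_i|\le C_0t_l\},\qquad E'_l=\{i\in E'_{l-1}:|J^l_i|\le C_0t_l\}.
\]
With $\Pi$ denoting Euclidean projection, define for $(a,b)\in\cK$
\[
u^l_i(a,b)=\Pi_{I^l_i}(a)-a,\qquad v^l_i(a,b)=\Pi_{J^l_i}(b)-b,
\]
and set $u^{-1}=v^{-1}=0$ and $t_{-1}=1$.

A \emph{test} is a sequence $h=(h_1,\dots,h_N)$ of continuous functions $\cK\to[-1,1]$. Each chain of level $k$ contributes the tests
\begin{equation}\label{eq:tests}
u^k,\qquad \frac{v^k}{B},\qquad \frac{z\,(u^k-u^{k-1})\one_{E_k}}{C_0t_{k-1}},\qquad \frac{z\,(v^k-v^{k-1})\one_{E'_k}}{C_0t_{k-1}}\qquad(z\in\cZ),
\end{equation}
where $z$ stands for $(z(V_i))_{i\le N}$ and products are taken coordinatewise. We assign weights $\omega_h$ by dividing the mass $1/(K+1)$ equally among the tests of each level.

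\paragraph{Step 4: forecasts.}
For $i=1,\dots,N$ we issue a forecast $(\widehat f_i,\widehat r_i)\in\cK$ before looking at $A_i$ and $Y_i$. Its two residuals are
\[
\xi_i^1=(1-A_i)(Y_i-\widehat f_i),\qquad \xi_i^2=A_i-(1-A_i)\widehat r_i.
\]
Let $\Lambda=\{\pm2^{-j}/(2B):0\le j\le\lceil\log_2N\rceil\}$. Define a continuous map $\phi_i=(\phi_i^1,\phi_i^2):\cK\to\mathbb R^2$ by
\[
\phi_i^\iota(a,b)=\sum_h\sum_{\lambda\in\Lambda}\frac{\omega_h}{2|\Lambda|}\,\lambda h_i(a,b)\prod_{j<i}\big\{1+\lambda h_j(\widehat f_j,\widehat r_j)\,\xi_j^\iota\big\},\qquad \iota=1,2.
\]
We take $(\widehat f_i,\widehat r_i)$ to be a fixed point of $x\mapsto\Pi_{\cK}(x+\phi_i(x))$. One exists by Brouwer's theorem, and it can be selected measurably by the Kuratowski--Ryll-Nardzewski theorem. The \emph{sequential DR estimator} is
\begin{equation}\label{eq:estimator}
\widehat\theta(z)=\frac2N\sum_{i=1}^Nz(V_i)\Big\{A_i\widehat f_i+(1-A_i)\,\widehat r_i\,(Y_i-\widehat f_i)\Big\}.
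\end{equation}
Neither forecast is chosen to minimize a prediction error. They are chosen together, so that both residuals are nearly uncorrelated with every test.

\subsection{Convergence Rate}

The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm:model} holds. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\max_{z\in\cZ}|\widehat\theta(z)-\theta(z)|\le C\left\{\sqrt{\frac{\log(2|\cZ|/\alpha)}{n}}+L^2\Delta(n)\right\}.
\]
In particular, $\Mn\le C\{n^{-1/2}+L^2\Delta(n)\}$.
\end{theorem}

This gives a rate for the parameter of a misspecified linear model $g_\beta=Z^\top\beta$.

\begin{corollary}\label{cor:linear}
Fix $Z:\cX\to[-1,1]^k$, let $\cZ$ be the set of its coordinates, and let $\widetilde\beta_0$ minimize the test risk. Put $\widehat\Sigma=m^{-1}\sum_jZ(\widetilde X_j)Z(\widetilde X_j)^\top$ and $\widehat\beta=\widehat\Sigma^{-1}\widehat\theta(Z)$. Uniformly over the members of $\cP$ for which the eigenvalues of $\Sigma=\E_Q[ZZ^\top]$ exceed a fixed positive number,
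\[
\|\widehat\beta-\widetilde\beta_0\|=O_p\big(n^{-1/2}+L^2\Delta(n)\big),\qquad \mathcal E(g_{\widehat\beta})=O_p\big(n^{-1}+L^4\Delta(n)^2\big).
\]
\end{corollary}
\begin{proof}
We have $\widetilde\beta_0=\Sigma^{-1}\theta(Z)$, $\widehat\Sigma-\Sigma=O_p(n^{-1/2})$ and $\mathcal E(g_\beta)=(\beta-\widetilde\beta_0)^\top\Sigma(\beta-\widetilde\beta_0)$. Apply Theorem~\ref{thm:upper}.
\end{proof}

The tests of several pairs of classes can be merged at a second-order cost. This strengthens classical double robustness, in which one of two nuisance models must be correct everywhere. Here each has to be correct only on its own part of an unknown partition.

\begin{corollary}\label{cor:local}
Let $\cF_0$ and $\cW_0$ have pseudo-dimension at most $d\ge1$, and let $\mathcal A$ be a class of subsets of $\cX$ with VC dimension at most $d$. Suppose that $r_0\propto w$ with $1\le w\le B$. Suppose also that, for some $A\in\mathcal A$, $f_0$ agrees with a member of $\cF_0$ on $A$ and $w$ agrees with a member of $\cW_0$ outside $A$. Then a sequential DR estimator that does not depend on $A$ satisfies $\E|\widehat\theta-\theta_0|\le C(n^{-1/2}+L^2d/n)$.
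\end{corollary}
\begin{proof}
For each $A$, the assumption defines a pair of classes. A set shattered by both has at most $d$ points in $A$ and at most $d$ outside, so $D\le2d$ and $\Delta(N)\le2d/N$. Run Step~3 with $2d/N$ in place of $\Delta(N)$. The tests depend on $A$ only through $A\cap\{V_1,\dots,V_N\}$, which takes at most $(N+1)^d$ values by Sauer's lemma. Use all of these tests, with weights multiplied by $\omega=(N+1)^{-d}$. By Lemma~\ref{lem:remainder}, the remainder in the proof of Theorem~\ref{thm:upper} grows by at most $Cd\log(N+1)/N$.
\end{proof}

\subsection{Lower Bounds}

The first lower bound holds for every pair of classes. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For any $\cF$ and $\cW$, and all $\gamma,\eta\in(0,1]$,
\[
\Mn+n^{-1/2}\ge c\,\gamma\eta\,\min\left\{1,\frac{D(\gamma,\eta)}{nL^6}\right\}.
\]
\end{theorem}

The second shows that Theorem~\ref{thm:upper} is the best guarantee in terms of $D$, up to the factor $L^2$. Its proof is in Appendix~\ref{app:sharp}.

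\begin{theorem}\label{thm:sharp}
Let $D^*:(0,1]^2\to[0,\infty]$ be nonincreasing in each argument, and define $\Delta^*(n)$ from it by \eqref{eq:Delta}. For each $n$ there are a finite space $\cX$ and classes $\cF,\cW$ with $D\le D^*$ and $\Mn\ge c\{n^{-1/2}+\Delta^*(n)\}$.
\end{theorem}

\begin{corollary}\label{cor:rates}
The following hold, and the sequential DR estimator attains the upper bounds.
\begin{enumerate}
\item[(a)] Suppose that each class takes values in a finite set whose elements are at least $\kappa\in(0,1]$ apart, and let $d=D(\kappa,\kappa)$. Then
\[
c\kappa^2\min\{1,d/(nL^6)\}\le\Mn+n^{-1/2}\le C\big(n^{-1/2}+L^2\min\{1,d/n\}\big).
\]
\item[(b)] Suppose that $\cW$ is finite-valued as in (a), or consists of all measurable functions $\cX\to[1,B]$, in which case put $\kappa=1$. Let $p=\limsup_{\gamma\to0}\log\{1+D(\gamma,\kappa)\}/\log(1/\gamma)$. Then
\[
\liminf_{n\to\infty}\frac{-\log(\Mn+n^{-1/2})}{\log n}=\min\Big\{\frac12,\frac1p\Big\}.
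\]
The same holds with the roles of $\cF$ and $\cW$ exchanged.
\item[(c)] For any pair of classes, if $\Mn=O(n^{-a})$ with $0<a\le1/2$, then the sequential DR estimator has error $O(L^8n^{-a/(1+a)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
If a finite-valued class shatters a set at any scale, it $\kappa$-shatters it. In (a) we thus have $D\le d$ and $\Delta(n)\le\min\{1,d/n\}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

In (b), $D(\gamma,\eta)\le D(\gamma,\kappa)\le C'\gamma^{-p'}$ for any $p'>\max\{p,2\}$ and some $C'$. Since $\min\{1,x\}\le x^{1/p'}$, each term in \eqref{eq:Delta} is at most $\eta^{1-2/p'}(C'/n)^{1/p'}\le(C'/n)^{1/p'}$. Conversely, let $2<p''<p'<p$. Then $D(\gamma,\kappa)\ge\gamma^{-p'}$ along a sequence $\gamma\to0$. Theorem~\ref{thm:lower} with $n=\lceil\gamma^{-p''}\rceil$ gives $\Mn+n^{-1/2}\ge c\kappa n^{-1/p''}$ for small $\gamma$ in this sequence.

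In (c), apply Theorem~\ref{thm:lower} at the sample size $k=\lceil n^{1/(1+a)}\rceil$. For all $\gamma,\eta$, either $\gamma\eta=O(k^{-a})$ or $D(\gamma,\eta)\le kL^6$. Hence $\Delta(n)=O(k^{-a}+kL^6/n)$.
\end{proof}

\section{Related Work}\label{sec:related}

Importance weighting for misspecified models is due to \citet{Shimodaira2000}. \citet{Kato2023} combine it with double machine learning \citep{Chernozhukov2018}, and \citet{LeeMa2025} give finite-sample bounds for the resulting estimator in terms of the product of the two $L^2$ errors. \citet{AdilBlasiok2025} study the test mean with an unrestricted regression function.

\citet{Balakrishnan2023} and \citet{JinSyrgkanis2024} prove that the product of errors is optimal if only the accuracy of two given estimators is known. Higher-order estimators improve on it for smoothness classes \citep{Robins2008}. \citet{Gu2026} and \citet{HuSimchiLevi2026} improve on it for general learner classes and obtain sharp worst-case rates in the partially linear model. Their bounds use separate approximation and stochastic errors for each class. Such quantities do not record where a class is complex, so they give no rate in Example~\ref{ex:lines}.

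The closest work is \citet{HuPeale2023}, who introduce the mutual dimension. They show that it characterizes realizable multiaccuracy \citep{HebertJohnson2018}, which in our notation is the task of making $\sup_{w\in\cW}|\E_P[w(\widehat f-f_0)]|$ small. \citet{Kim2022} observe that such a predictor estimates test means. The implication (i)$\Rightarrow$(iv) of Theorem~\ref{thm:char} can be deduced from these two papers. The converse does not follow from them, since adapting to one test distribution from which we have data is an easier task than adapting to all of them at once. Neither does the equivalence with (ii). Multiaccuracy error is also of first order: for two $d$-dimensional linear classes it can be of order $\sqrt{d/n}$, whereas our bias is of order $d/n$ up to logarithms.

Our proofs use several known ideas. The potential in Lemma~\ref{lem:strip} adapts the disambiguation argument of \citet{Alon2021} for partial concepts, whose relevance to pairs of classes was shown by \citet{HuPeale2023}. Step~4 is a form of defensive forecasting \citep{Vovk2005}. Sequentially fitted nuisance functions appear in \citet{vdLLendle2014}, and calibration is used to improve DR estimators by \citet{vdL2024}. Theorem~\ref{thm:lower} combines a counting argument of \citet{Alon1997} with moment matching \citep{WuYang2019}. \citet{Zeng2024} use moment matching for treatment effects with unrestricted nuisance functions on a finite space.

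\section{Examples}\label{sec:examples}

\paragraph{Complexity that varies over the space.}
Divide $\cX$ into finitely many regions. Suppose that on each region the fat-shattering dimensions of the two classes at scale $\epsilon$ are $O(\epsilon^{-a})$ and $O(\epsilon^{-b})$, in either order, with $a\le b\le\infty$ depending on the region. Then $D$ is at most the sum over regions of the smaller of the two dimensions. A region contributes $O(n^{-2/(2+a)})$ to $\Delta(n)$ if $a\le2$, and $O(n^{-(a+b)/(a(b+2))})$ if $a>2$. Hence $\sqrt n$-consistency holds as soon as, in each region, one of the two classes has exponent below $2$. The other may be unrestricted there.

\paragraph{No model for the regression function.}
Let $\cF$ be unrestricted, and let $\cW$ consist of the $1$-Lipschitz functions $[0,1]^p\to[1,B]$ with $p>2$. The density ratio can be estimated consistently. However, $D(1,\eta)\asymp\eta^{-p}$, so the minimax exponent is $1/p$ by Corollary~\ref{cor:rates}(b). \citet[Section~4.3]{Kato2023} state a $\sqrt n$ rate for a self-debiased estimator that needs only a consistent density-ratio estimator. This example shows that no such statement can hold uniformly, for any estimator.

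\paragraph{The gap between the two bounds.}
For general real-valued classes, $D$ does not determine the exact minimax rate. Let $s=n^{-1/5}$, and let $\cX$ have $\lceil ns^2\rceil$ points. Let $\cF$ and $\cW$ consist of all functions within $s$ of $1/2$ and $3/2$, respectively. Average the cell means of $Y$ over the test data, using $1/2$ for empty cells. The empty cells have expected test mass $O(s^2)$, so the error is $O(n^{-1/2}+s^3)=O(n^{-1/2})$. The pair in Appendix~\ref{app:sharp} with $\gamma=\eta=s$ has the same mutual dimension, up to constants in the scales, but its minimax error is at least $cn^{-2/5}$.

\section{Conclusion}

Covariate shift adaptation is possible exactly when the regression class and the density-ratio class are not both rich on the same points. In that case a DR estimator succeeds, with a bias of second order in the mutual dimension. Our estimator is not computationally efficient, and we have not derived its limit distribution. For general real-valued pairs, the exact minimax rate depends on more than the mutual dimension and remains open.

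\appendix

\section{Proof of Lemma~\ref{lem:strip}}\label{app:strip}

Put $T=1+N(1+1/\gamma)(1+B/\eta)$ and $d=D(\gamma,\eta)$, so that $\log T\le CL$. We regard functions as vectors indexed by $1,\dots,N$. The points of a shattered index set are necessarily distinct.

\paragraph{A potential.}
For $\cF'\subset\cF$ and $\cW'\subset\cW$, let $\Phi_i(\cF',\cW')$ count the triples $(U,\tau,\tau')$ with
\[
U\subset\{i,\dots,N\},\qquad\tau\in(\gamma\mathbb Z\cap[0,1])^U,\qquad\tau'\in(\eta\mathbb Z\cap[0,B])^U,
\]
such that $\cF'$ $\gamma$-shatters $U$ with thresholds $\tau$ and $\cW'$ $\eta$-shatters $U$ with thresholds $\tau'$. The empty set counts exactly when both subclasses are nonempty. The potential is nonincreasing in $i$, and $\Phi_1(\cF,\cW)\le T^d$.

Fix $i,\cF',\cW'$. For a pair of integers $(a,b)$, which we call a cell, let
\[
\cF'_a=\{f\in\cF':\lfloor f(V_i)/\gamma\rfloor=a\},\qquad\cW'_b=\{w\in\cW':\lfloor w(V_i)/\eta\rfloor=b\}.
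\]
If $|a-a'|\ge2$ and $|b-b'|\ge2$, then
\begin{equation}\label{eq:potential}
\Phi_{i+1}(\cF'_a,\cW'_b)+\Phi_{i+1}(\cF'_{a'},\cW'_{b'})\le\Phi_i(\cF',\cW').
\end{equation}
Indeed, every triple counted on the left is counted on the right. A triple counted twice on the left yields a second triple on the right, by adding the index $i$ with thresholds $(\min\{a,a'\}+1)\gamma$ and $(\min\{b,b'\}+1)\eta$.

\paragraph{Heavy cells lie in a band.}
Call $(a,b)$ \emph{heavy} if $\Phi_{i+1}(\cF'_a,\cW'_b)>\Phi_i(\cF',\cW')/2$. By \eqref{eq:potential}, any two heavy cells differ by at most $1$ in one of the two coordinates. Suppose that two heavy cells $(a_1,b_1)$ and $(a_2,b_2)$ have $|a_1-a_2|\ge3$. Then $|b_1-b_2|\le1$. Every heavy cell $(a,b)$ has $|a-a_1|\ge2$ or $|a-a_2|\ge2$, so $b$ is within $1$ of $b_1$ or of $b_2$. Therefore, in all cases, one coordinate of the heavy cells is confined to four consecutive integers. Fix such a \emph{band} of cells for each $(i,\cF',\cW')$.

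\paragraph{Encoding a pair.}
Given $(f,w)$, start from $(\cF',\cW')=(\cF,\cW)$ and go through $i=1,\dots,N$. If the cell $(a,b)$ of $(f(V_i),w(V_i))$ lies in the current band, output that band and leave the subclasses unchanged. Otherwise, record $(i,a,b)$, output the band of cells with first coordinate $a$, and replace $(\cF',\cW')$ by $(\cF'_a,\cW'_b)$.

A recorded cell is not heavy, so each record at least halves the potential. The potential stays at least $1$, because $f\in\cF'$ and $w\in\cW'$ throughout. There are thus at most $d\log_2T$ records. The set of records determines the whole output, so there are at most $T^{d\log_2T}$ outputs. At each index, the output confines $f(V_i)$ to an interval of length at most $4\gamma$, or $w(V_i)$ to an interval $[w_1,w_2]\subset[0,B]$ of length at most $4\eta$.

Finally, specify the number $c_0\in1+\eta\mathbb Z$ with $c_0\le\bar w<c_0+\eta$. It has at most $T$ possible values. In the second case above, $w(V_i)/\bar w$ lies in $[w_1/(c_0+\eta),w_2/c_0]$, which has length at most $(4+B)\eta$. We obtain at most $T^{1+d\log_2T}$ sequences of strips. \qed

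\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The triples $(V_i,A_i,(1-A_i)Y_i)$ are i.i.d., and $V_i$ has law $\mu=(P+Q)/2$. Put $e=1/(1+r_0)$. Then $\Pr(A_i=0\mid V_i)=e(V_i)$, and
\begin{equation}\label{eq:mixture}
e\,d\mu=\tfrac12\,dP,\qquad e\,r_0\,d\mu=\tfrac12\,dQ,\qquad \frac1{1+B}\le e\le1.
\end{equation}
Let $\E_{i-1}$ denote expectation given $V_1,\dots,V_N$ and $(A_j,(1-A_j)Y_j)_{j<i}$. The $i$-th forecast is a function of these variables. Write
\[
e_i=e(V_i),\qquad u_i=f_0(V_i)-\widehat f_i,\qquad v_i=r_0(V_i)-\widehat r_i.
\]
Since $1-e=er_0$, we have
\begin{equation}\label{eq:means}
\E_{i-1}\xi_i^1=e_iu_i,\qquad\E_{i-1}\xi_i^2=e_iv_i.
\end{equation}
For $x,x'\in\mathbb R^N$ let $\ip{x}{x'}=N^{-1}\sum_ie_ix_ix'_i$ and $\|x\|^2=\ip xx$. We identify a test $h$ with the vector $(h_i(\widehat f_i,\widehat r_i))_{i\le N}$. We use two lemmas, which are proved in Appendix~\ref{app:lemmas}.

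\begin{lemma}\label{lem:forecast}
Run Step~4 with any finite family of tests that is determined by $V_1,\dots,V_N$ and has total weight at most $1$. Put $\ell_h=\log\{4|\Lambda|/(\alpha\omega_h)\}$. With probability at least $1-\alpha$, every test satisfies
\[
|\ip hu|\vee|\ip hv|\le C\left\{\|h\|\sqrt{\frac{\ell_h}N}+\frac{\ell_h}N\right\}.
\]
\end{lemma}

\begin{lemma}\label{lem:remainder}
Suppose that the family contains the tests of Step~3, with their weights multiplied by $\omega\in(0,1]$. Put $y=N^{-1}\log\{2|\cZ|/(\alpha\omega)\}$. On the event of Lemma~\ref{lem:forecast},
\[
\max_{z\in\cZ}|\ip{zu}{v}|\le C(L^2\delta+y),\qquad\ip{|u|}{|v|}\le C(L^2\delta+y)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The estimator is bounded by a constant. We may therefore assume that $K$ exists in Step~3 and that $y\le1$, with $\omega=1$. Let $\psi_i$ be the expression in braces in \eqref{eq:estimator}. By \eqref{eq:means},
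\[
\E_{i-1}\psi_i=e_ir_0(V_i)\widehat f_i+e_i\widehat r_iu_i=(er_0f_0)(V_i)-e_iu_iv_i.
\]
Hence
\[
\widehat\theta(z)-\theta(z)=\frac2N\sum_iz(V_i)(\psi_i-\E_{i-1}\psi_i)+\Big\{\frac2N\sum_i(zer_0f_0)(V_i)-\theta(z)\Big\}-2\ip{zu}{v}.
\]
The first term is an average of bounded martingale differences. By \eqref{eq:mixture}, the second is an average of bounded centered i.i.d.\ variables. By the Azuma--Hoeffding inequality and a union bound, both are at most $C\sqrt y$ in absolute value for all $z\in\cZ$, with probability at least $1-\alpha/2$.

Lemma~\ref{lem:remainder} at level $\alpha/2$ bounds the third term by $C(L^2\delta+y)$. By \eqref{eq:Delta}, $\Delta(N)\le(n/N)\Delta(n)$, so $\delta\le C\{\Delta(n)+1/n\}$. Since $y\le\sqrt y$ and $L^2/n\le Cn^{-1/2}$, the first claim follows. The estimator does not depend on $\alpha$, so the second follows by taking $\cZ=\{1\}$ and integrating the tail.
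\end{proof}

\section{Proofs of Lemmas~\ref{lem:forecast} and~\ref{lem:remainder}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Since $|\xi_i^\iota|\le B$, we have $|\lambda h_i\xi_i^\iota|\le1/2$. Define the nonnegative process
\[
G_i=\sum_{\iota=1}^2\sum_h\sum_{\lambda\in\Lambda}\frac{\omega_h}{2|\Lambda|}\prod_{j\le i}(1+\lambda h_j\xi_j^\iota),\qquad G_0\le1.
\]
With $x=(\widehat f_i,\widehat r_i)$, its increment is $G_i-G_{i-1}=\phi_i^1(x)\xi_i^1+\phi_i^2(x)\xi_i^2$. The fixed-point property means that $\phi_i(x)^\top(x'-x)\le0$ for all $x'\in\cK$. Take $x'=(f_0(V_i),r_0(V_i))$. By \eqref{eq:means},
\[
\E_{i-1}[G_i-G_{i-1}]=e_i\,\phi_i(x)^\top(x'-x)\le0.
\]
Thus $\E G_N\le1$, and $G_N\le2/\alpha$ with probability at least $1-\alpha/2$. On this event, bound each term of $G_N$ by the whole sum and use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives, for all $\iota,h,\lambda$,
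\begin{equation}\label{eq:first}
\lambda\sum_ih_i\xi_i^\iota\le B^2\lambda^2\sum_ih_i^2+\ell_h.
\end{equation}

Next, $h_i$ is known before step $i$, and $\xi_i^\iota\in[-B,B]$. By Hoeffding's lemma,
\[
\exp\Big\{\lambda\sum_ih_i(\E_{i-1}\xi_i^\iota-\xi_i^\iota)-\tfrac12B^2\lambda^2\sum_ih_i^2\Big\}
\]
has mean at most $1$. Mix these variables with the same weights and apply Markov's inequality. With probability at least $1-\alpha/2$, the exponent is at most $\ell_h$ for all $\iota,h,\lambda$. Adding this to \eqref{eq:first} yields
\[
\lambda\sum_ih_i\,\E_{i-1}\xi_i^\iota\le2B^2\lambda^2\sum_ih_i^2+2\ell_h.
\]
We have $\ell_h\ge1$ and $\sum_ih_i^2\le N$. Therefore $\Lambda$ contains numbers of both signs whose absolute value is within a factor $2$ of $(2B)^{-1}\min\{1,(\ell_h/\sum_ih_i^2)^{1/2}\}$. Using them gives
\[
\Big|\sum_ih_i\,\E_{i-1}\xi_i^\iota\Big|\le C\Big\{\Big(\ell_h\sum_ih_i^2\Big)^{1/2}+\ell_h\Big\}.
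\]
The claim follows from \eqref{eq:means} and $\sum_ih_i^2\le(1+B)N\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
Put $\epsilon_k=Ls_k+\sqrt y$. We have $Ns_l^2\ge N\delta>1$ and $K\le L$. By Lemma~\ref{lem:strip}, the logarithm of the number of chains of level $k$ is at most $CL^2\sum_{l\le k}Ns_l^2\le CL^2Ns_k^2$. Hence $\ell_h/N\le C\epsilon_k^2$ for every test of level $k$, and Lemma~\ref{lem:forecast} gives
\begin{equation}\label{eq:level}
|\ip hu|\vee|\ip hv|\le C(\|h\|\epsilon_k+\epsilon_k^2).
\end{equation}
The left side is also at most $B$, and $\|h\|\le1$. So it is at most $C\epsilon_k$.

By Lemma~\ref{lem:strip}, there is a chain of level $K$ whose boxes contain $(f_0(V_i),r_0(V_i))$ for every $i$. Its initial segments are chains of levels $0,\dots,K$, and we use their tests. Because $f_0(V_i)\in I_i^k$ and $r_0(V_i)\in J_i^k$, the projections satisfy
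\begin{equation}\label{eq:proj}
u_iu_i^k\ge(u_i^k)^2,\quad|u_i-u_i^k|\le|I_i^k|,\qquad v_iv_i^k\ge(v_i^k)^2,\quad|v_i-v_i^k|\le|J_i^k|.
\end{equation}
By \eqref{eq:level} for the test $u^k$, we get $\|u^k\|^2\le\ip{u^k}{u}\le C(\|u^k\|\epsilon_k+\epsilon_k^2)$. The same argument applies to $v^k/B$. Therefore
\begin{equation}\label{eq:norms}
\|u^k\|\vee\|v^k\|\le C\epsilon_k.
\end{equation}

On $E_0$ we have $|u_iv_i|\le B(|u_i^0|+C_0t_0)$, and on $E_0'$ we have $|u_iv_i|\le|v_i^0|+C_0t_0$. By \eqref{eq:norms} and the Cauchy--Schwarz inequality, $\ip{|u|}{|v|}\le C\epsilon_0$. This is the second claim.

For the first claim, use the telescoping identity
\[
u\one_{E_0}=u^0\one_{E_0}+\sum_{k=1}^K(u^k-u^{k-1})\one_{E_k}+\sum_{k=1}^K(u-u^{k-1})\one_{E_{k-1}\setminus E_k}+(u-u^K)\one_{E_K}.
\]
Multiply by $z$ and take the inner product with $v$. We bound the four kinds of terms.
\begin{enumerate}
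\item The vector $zu^0\one_{E_0}/C_0$ is a test of level $0$ with norm at most $C\epsilon_0$. By \eqref{eq:level}, the first term is at most $C\epsilon_0^2$.
\item The vector $z(u^k-u^{k-1})\one_{E_k}/(C_0t_{k-1})$ is a test of level $k$. So the $k$-th term of the first sum is at most $Ct_{k-1}\epsilon_k$.
\item Let $i\in E_{k-1}\setminus E_k$. Then $|u_i-u_i^{k-1}|\le C_0t_{k-1}$. Also $|I_i^k|>C_0t_k$, so \eqref{eq:boxes} forces $|J_i^k|\le C_0s_k$, and \eqref{eq:proj} gives $|v_i|\le|v_i^k|+C_0s_k$. By \eqref{eq:norms}, the $k$-th term of the second sum is at most $Ct_{k-1}\epsilon_k$.
\item On $E_K$ we have $|u_i-u_i^K|\le C_0t_K=C_0\delta$. So the last term is at most $C\delta$.
\end{enumerate}
Since $t_{k-1}s_k=2\delta$ for $k\ge1$ and $\sum_{k\ge1}t_{k-1}\le2\sqrt\delta$, we obtain
\[
|\ip{zu\one_{E_0}}{v}|\le C\big(\epsilon_0^2+KL\delta+\sqrt{\delta y}+\delta\big)\le C(L^2\delta+y).
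\]
For $\ip{zv\one_{E_0'}}{u}$, repeat the argument with $(v,J,E')$ in place of $(u,I,E)$, using the last test in \eqref{eq:tests} and the second condition in \eqref{eq:boxes}. The two inner products add up to $\ip{zu}{v}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $d=\min\{D(\gamma,\eta),\lfloor nL^6\rfloor\}$ and $\varepsilon=\gamma\eta d/(nL^6)$. It suffices to prove $\Mn\ge c\varepsilon$ when $n$ exceeds a constant and $\varepsilon\ge C_1n^{-1/2}$ for a large constant $C_1$. In the other cases the term $n^{-1/2}$ gives the theorem. In particular, we may assume $d\ge\sqrt n$. Let $\zeta=n^{-2}$.

\paragraph{Step 1: from shattering to two values per point.}
Suppose that a class of $[0,B]$-valued functions $\gamma$-shatters a set $U$, with witnesses $f_\sigma$, $\sigma\in\{0,1\}^U$. Give $\sigma$ the label $(\sigma(x),\lfloor f_\sigma(x)/\zeta\rfloor)$ at $x$. Let $U'\subset U$ and $a,b\in\mathbb Z^{U'}$. Say that $\Sigma\subset\{0,1\}^U$ \emph{realizes} $(U',a,b)$ if every way of choosing the label $(0,a(x))$ or $(1,b(x))$ at each $x\in U'$ occurs for some $\sigma\in\Sigma$. Put $T=3|U|(1+B/\zeta)^2$.

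We claim that $|\Sigma|\ge T^j$ implies that $\Sigma$ realizes at least $2^j$ triples. For $j=0$, take the empty triple. For $j\ge1$, form at least $|\Sigma|/3$ disjoint pairs in $\Sigma$. The two members of a pair have labels $(0,a)$ and $(1,b)$ at some point $x$, and at least $T^{j-1}$ pairs share the same $(x,a,b)$. Splitting these pairs by their label at $x$ gives two subfamilies. By induction each realizes at least $2^{j-1}$ triples, none of which involves $x$. A triple realized by both extends to a further triple, involving $x$, that $\Sigma$ realizes. This proves the claim.

There are at most $T^k$ triples with $|U'|\le k$. Hence $\{0,1\}^U$ realizes a triple with $|U'|\ge\lfloor|U|/\log_2T\rfloor/\log_2T$. At each $x\in U'$, represent each of the two labels by a value that some witness with that label attains. The two values differ by at least $\gamma$.

Apply this to $\cF$ on a mutually shattered set of size $d$, and then to $\cW$, at scale $\eta$, on the resulting subset. Both times $\log T\le CL$. We obtain points $x_0,\dots,x_J$ with $cd/L^4\le J\le d$, and values $f_j^\pm\in[0,1]$ and $w_j^\pm\in[1,B]$ with
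\[
f_j^+-f_j^-\ge\gamma,\qquad w_j^+-w_j^-\ge\eta.
\]
Every choice among the $f_j^\pm$ is matched within $\zeta$ by a member of $\cF$, and every choice among the $w_j^\pm$ by a member of $\cW$.

We take binary outcomes and let $P$ be supported on these points. Passing from the exact two-valued functions to their matches changes $\theta_0$ by at most $C\zeta$, and changes the law of the data by at most $Cn\zeta$ in total variation. Both changes are negligible below, so we work with the exact functions.

\paragraph{Step 2: matching moments.}
Let $\ell=\lceil L\rceil$ and $a=1/(4\ell^2)$. A polynomial $p$ of degree at most $\ell$ satisfies Markov's inequality $\|p'\|_{[0,1]}\le2\ell^2\|p\|_{[0,1]}$ in the supremum norm. Thus $\|p\|_{[0,1]}\le\|p\|_{[a,1]}+\frac12\|p\|_{[0,1]}$, and so $|p(0)|\le2\|p\|_{[a,1]}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[a,1]$, of total variation at most $2$, with $\int p\,d\nu=p(0)$ for all such $p$.

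Let $\lambda$ have law proportional to $\lambda^{-1}|\nu|(d\lambda)$. Put $h=d\nu/d|\nu|\in\{\pm1\}$ and $\bar\lambda=\E\lambda\ge a$. Then
\begin{equation}\label{eq:moments}
\E[\lambda h(\lambda)]\ge\bar\lambda/2,\qquad\E[\lambda^kh(\lambda)]=0\quad(2\le k\le\ell+1).
\end{equation}

\paragraph{Step 3: two priors.}
Under the prior $\pi_\pm$, independently for $j=1,\dots,J$, draw $\lambda_j$ as above. Then draw signs $(\sigma_j,\sigma_j')$ with probabilities $\{1\pm h(\lambda_j)\sigma_j\sigma'_j\}/4$, and put $f_j=f_j^{\sigma_j}$ and $w_j=w_j^{\sigma'_j}$. At $x_0$, fix both signs and put $\lambda_0=2(n+m)$. Let $P(x_j)\propto\lambda_j$, so that $Q(x_j)\propto\lambda_jw_j$ and
\[
\theta_0=\frac{\sum_{j=0}^J\lambda_jw_jf_j}{\sum_{j=0}^J\lambda_jw_j}.
\]
Let $\theta_\pm$ be the ratio of the $\pi_\pm$-means of the numerator and the denominator, and put $H=\lambda_0+J\bar\lambda$.

Given $\lambda_j$, each sign is marginally fair. So the mean denominator is the same under both priors, and it is at most $BH$. The mean numerators differ by
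\[
\tfrac12\,\E[\lambda h(\lambda)]\sum_{j=1}^J(f_j^+-f_j^-)(w_j^+-w_j^-).
\]
By \eqref{eq:moments} and $J\bar\lambda\ge Ja\ge cd/L^6$,
\begin{equation}\label{eq:separation}
\theta_+-\theta_-\ge\frac{\gamma\eta}{4B}\cdot\frac{J\bar\lambda}{\lambda_0+J\bar\lambda}\ge c\varepsilon.
\end{equation}
Under $\pi_\pm$, the sum $\sum_j\lambda_jw_j(f_j-\theta_\pm)$ has mean zero and variance at most $B^2H$. The denominator is at least $\sum_j\lambda_j$, which has mean $H\ge2n$ and variance at most $H$. By Chebyshev's inequality,
\begin{equation}\label{eq:concentration}
\pi_\pm\big(|\theta_0-\theta_\pm|\le Cn^{-1/2}\big)\ge0.9.
\end{equation}

\paragraph{Step 4: the priors cannot be distinguished.}
Suppose that at each $x_j$ we observe three independent Poisson counts, with means $\lambda_jf_j$, $\lambda_j(1-f_j)$ and $\lambda_jw_j$. They count the train points with outcome $1$, the train points with outcome $0$, and the test points. Since $\lambda_0=2(n+m)$, with probability $1-o(1)$ there are at least $n$ train points and $m$ test points. Listing them in random order and keeping the first $n$ and $m$ gives data from our sampling model.

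At a point with parameters $(\lambda,f,w)$, the probability of the counts $k=(k_1,k_2,k_3)$ is
\[
\Psi_k(\lambda,f,w)=e^{-\lambda(1+w)}\frac{(\lambda f)^{k_1}\{\lambda(1-f)\}^{k_2}(\lambda w)^{k_3}}{k_1!\,k_2!\,k_3!}.
\]
For $j\ge1$, its means under the two priors differ by $2\E[h(\lambda)\sigma\sigma'\Psi_k(\lambda,f_j^\sigma,w_j^{\sigma'})]$, where now $\lambda,\sigma,\sigma'$ are independent and the signs are fair. Expand $\Psi_k$ in powers of $\lambda$. The coefficients of order $0$ and $1$ are affine in $(f,w)$, so they vanish when averaged against $\sigma\sigma'$. The terms of order $2,\dots,\ell+1$ vanish by \eqref{eq:moments}. The absolute values of the coefficients of order $i$, summed over $k$, equal the coefficient of $\lambda^i$ in $e^{2\lambda(1+w)}$.

The counts at different points are independent under both priors, and those at $x_0$ have the same law under both. The total variation distance between the two laws of all counts is therefore at most
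\[
J\sum_{i>\ell+1}\frac{(2+2B)^i}{i!}=o(1),
\]
because $J\le nL^6$ and $\ell\ge\log n$.

Now suppose that an estimator has worst-case error at most $c'\varepsilon$. Decide between the priors according to which of $\theta_\pm$ is closer to the estimate. Take $c'$ small and $C_1$ large. By \eqref{eq:separation}, \eqref{eq:concentration} and Markov's inequality, this rule errs with probability at most $1/4$ under each prior, for large $n$. This contradicts the bound on the total variation distance. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

It suffices to obtain each of the two terms with some pair. For the first, let $\cX=\{0,1\}$, $\cF=\{x\mapsto x\}$ and $\cW=\{1\}$. Then $D=0$, and $\theta_0$ is a Bernoulli mean observed $n+m$ times. Hence $\Mn\ge cn^{-1/2}$.

For the second, assume $\Delta^*(n)>0$. Choose $(\gamma,\eta)$ whose term in \eqref{eq:Delta} is at least $\Delta^*(n)/2$, and multiply both by the square root of the minimum in that term. By the monotonicity of $D^*$, the new values satisfy
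\[
\gamma\eta\ge\Delta^*(n)/2,\qquad D^*(\gamma,\eta)\ge y:=n(\gamma\vee\eta)^2.
\]
Let $M=2^{\lfloor y\rfloor}$, $\cX=\{\pm1\}^M$ and $\kappa^2=1/\{100(2+\rho)\}$. Define
\[
\cF=\big\{x\mapsto\tfrac12(1+\kappa\gamma x_l):l\le M\big\},\qquad\cW=\big\{x\mapsto\tfrac12(3\pm\kappa\eta x_l):l\le M\big\}.
\]
Then $D(\gamma',\eta')=0$ unless $\gamma'\le\gamma$ and $\eta'\le\eta$. In that case $D(\gamma',\eta')\le\log_2M\le D^*(\gamma',\eta')$.

Let $P$ be uniform and let $Y$ be binary. Under the prior $\pi_\pm$, draw $l$ uniformly and use the $l$-th function of each class, with the sign $\pm$ in $\cW$. Then $r_0=1\pm\kappa\eta x_l/3$ and $\theta_0=\frac12\pm\kappa^2\gamma\eta/6$.

Take as reference the law with uniform covariates in both samples and independent fair outcomes. The likelihood ratio for a given $l$ is
\[
\prod_{i\le n}\{1+\kappa\gamma(2Y_i-1)X_{i,l}\}\prod_{j\le m}\{1\pm\kappa\eta\widetilde X_{j,l}/3\}.
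\]
Under the reference law, the product of two such ratios has mean $1$ if their indices differ. If the indices agree, its mean is at most $\exp\{\kappa^2(n\gamma^2+m\eta^2)\}\le e^{y/100}$. The $\chi^2$ divergence of each mixture from the reference law is thus at most $2^{1-y}(e^{y/100}-1)\le1/50$. The two mixtures are then within $1/7$ in total variation, and Le Cam's two-point bound gives $\Mn\ge c\gamma\eta$. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\paragraph{(i) implies (ii).}
Fix $\epsilon\in(0,1]$. If $\gamma\eta\ge\epsilon$, then $\gamma,\eta\ge\epsilon$, and the corresponding term in \eqref{eq:Delta} is at most $D(\epsilon,\epsilon)/n$. Hence $\Delta(n)\le\max\{\epsilon,D(\epsilon,\epsilon)/n\}$, and so $\Delta(n)\to0$.

Use the construction of Section~\ref{sec:estimator} with $\cZ=\{1\}$, and draw an index $i$ uniformly from $\{1,\dots,N\}$. Define $(\widehat f(x),\widehat r(x))$ as the $i$-th forecast that results when $V_i$ is replaced by $x$. This forecast does not use $A_i$ or $Y_i$. Moreover, $V_i$ has law $\mu$ and is independent of all its other inputs. By \eqref{eq:mixture} and the second bound of Lemma~\ref{lem:remainder}, integrated over $\alpha$,
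\[
\E\big\|(\widehat f-f_0)(\widehat r-r_0)\big\|_{L^1(P)}=2\,\E\ip{|u|}{|v|}.
\]
It remains to show that the right side vanishes. The factor $L^2\delta$ in Lemma~\ref{lem:remainder} need not vanish if $\Delta(n)$ decays slowly, so we use a single scale instead.

For $\epsilon\ge1/N$, run Step~4 with only the tests $u^0$ and $v^0/B$ built from the sequences in $\cS(\epsilon,\epsilon)$, all with equal weights. Choose a sequence whose strips contain the true pair. Lemma~\ref{lem:forecast} and the argument for \eqref{eq:norms} give
\[
\E\big[\|u^0\|\vee\|v^0\|\big]\le CL\sqrt{\{1+D(\epsilon,\epsilon)\}/N}.
\]
At every index, $|u_i|\le|u_i^0|+C_0\epsilon$ or $|v_i|\le|v_i^0|+C_0\epsilon$. Therefore
\[
\E\ip{|u|}{|v|}\le C\epsilon+CL\sqrt{\{1+D(\epsilon,\epsilon)\}/N},
\]
uniformly over $\cP$. Define $(\widehat f,\widehat r)$ from these forecasts as above, so that the same identity holds. By (i), the bound tends to zero if $\epsilon=\epsilon_n\to0$ slowly enough.

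\paragraph{(ii) implies (iii).}
Truncate $\widehat f$ to $[0,1]$ and $\widehat r$ to $[0,B]$, which does not increase their errors. Fit them within one half of the data. Up to a term free of $g$, the risk \eqref{eq:drrisk} on the other half is
\[
\widehat\E_Q[g^2-2g\widehat f]-2\,\widehat\E_P[g\,\widehat r\,(Y-\widehat f)].
\]
Both integrands are Lipschitz in the value of $g$ and vanish at $g=0$. Condition on $(\widehat f,\widehat r)$. By symmetrization and contraction, the expected supremum over $\cG$ of the deviation of this expression from its mean is at most $C$ times the worst-case Rademacher complexities of $\cG$ at the two half-sample sizes. These tend to zero. By \eqref{eq:drbias}, applied to both folds,
\[
\sup_{\cP}\E\,\mathcal E(\widehat g^{\mathrm{DR}})\le C\sup_{\cP}\E\big\|(\widehat f-f_0)(\widehat r-r_0)\big\|_{L^1(P)}+o(1)\to0.
\]

\paragraph{(iii) implies (iv).}
Take $\cG$ to be the constants in $[0,1]$. Then $\mathcal E(\widehat g^{\mathrm{DR}})=(\widehat g^{\mathrm{DR}}-\theta_0)^2$.

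\paragraph{(iv) implies (i).}
If $D(\gamma,\eta)=\infty$ for some $\gamma$ and $\eta$, then Theorem~\ref{thm:lower} gives $\liminf_n\Mn\ge c\gamma\eta>0$. \qed

\end{document}
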